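# Triple-Exponential Bounds for Campaigning with Round-Dependent Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the campaigning model of Koutecký and Talmon, competing bribers take turns swapping adjacent candidates in votes. Quantifier elimination in Presburger arithmetic decides who wins in time $f(m,\ell)\cdot\mathrm{poly}(N)$, for $m$ candidates, $\ell$ rounds and input length $N$. We determine how far the dependence on $\ell$ can be improved. We consider two bribers, the Borda rule, unit-cost swaps and round-dependent budgets, with voter counts and budgets in binary. For every fixed $m$, a triple-exponential dependence on $\ell$ suffices. For some fixed $m$ it is also necessary, unless the Exponential Time Hypothesis fails.

The lower bound comes from a general simulation: campaigns with a fixed number of candidates can play, round for round, any fixed game on bounded integer registers with linear rules. This also gives two unconditional results for some fixed $m$. The outcome along an arithmetic progression of instances can have a period triple-exponential in $\ell$. With $\ell$ in binary and succinctly given budgets, the problem is EXPTIME-complete.

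## 1 Introduction

Koutecký and Talmon [10] extended bribery in elections to campaigns in which several bribers respond to each other over several rounds. They express the existence of a winning strategy in Presburger arithmetic and apply Cooper's quantifier elimination [3]. The result is fixed-parameter tractability in the number $m$ of candidates and the number $\ell$ of rounds, even if the budgets depend on the briber and the round.

Quantifier elimination is expensive, and the formula of a campaign looks very special. Both bribers have the same moves, every swap can be undone at the same price, and the winning condition is a conjunction of linear inequalities. One might therefore hope for a dedicated algorithm with a much better dependence on $\ell$, at least for fixed $m$. We show that the Exponential Time Hypothesis (ETH) [7] rules this out.

**Our Contributions.** All our results concern two bribers, Borda, unit-cost swaps and round-dependent budgets, with numbers in binary. Write $\exp_3(x)=2^{2^{2^x}}$.

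1. We simulate every fixed register game by campaigns with a fixed number of candidates and the same number of rounds (Theorem 2). Each budget exceeds the previous one by a single swap, except for the last, which is larger.
2. For every $m$ there is a $C$ such that time $\exp_3(C\ell)\cdot\mathrm{poly}(N)$ suffices. Under ETH, for every $C$ there is an $m$ for which it does not (Theorem 3).
3. Unconditionally, for some fixed $m$, the set of winning instances has a triple-exponential period (Theorem 4), and the succinct problem is EXPTIME-complete (Theorem 5).

The lower bound in (2) comes from NP-hardness with only $O(\log\log N)$ rounds. This is a strong form of the NP-hardness conjectured in [10] for an unbounded number of rounds.

### 1.1 Related Work

Swap bribery is due to Elkind et al. [4], and we use the society representation of Knop et al. [9]. The last move of a campaign is an instance of destructive swap bribery, which is tractable for Borda [16]. Cleveland et al. [2] prove PSPACE-completeness for a different multi-stage voting game, whose set of candidates grows with the input.

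Oppen [14] showed that Cooper's algorithm takes triple-exponential time, and our upper bound repeats his argument. Fischer and Rabin [5] gave a double-exponential lower bound for deciding Presburger arithmetic. Weispfenning [18] gave a triple-exponential lower bound for quantifier elimination with numbers in unary (see also [6]). Nguyen and Pak [13] proved hardness for short formulas with large coefficients. These lower bounds use formulas built for the purpose and do not apply to campaigns.

Closest in spirit are the double-exponential ETH lower bounds of Kowalik et al. [11] for integer cones and of Jansen et al. [8] for high-multiplicity bin packing. The latter also stores a 3-CNF in a large integer, and decodes it with $O(\log n)$ variables. Marx and Mitsou [12] proved a triple-exponential ETH lower bound for a graph problem parameterized by treewidth.

Section 2 combines classical ideas: the residue encoding of Stockmeyer and Meyer [17], Savitch's midpoint recursion [15], and short definitions of bounded multiplication as in [5]. The use of a least common multiple in Theorem 4 also goes back to [5]. The new part is the simulation in Sections 4 and 5.

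## 2 Short Register Games are Hard

We write $[a,b]$ for $\{a,\dots,b\}$. A *linear formula* is a Boolean combination of linear inequalities with integer coefficients.

**Definition 1 (Register game).** A *program* is a linear formula $\theta(\mathbf u,y,\mathbf u')$, where $\mathbf u$ and $\mathbf u'$ have $d$ coordinates, called *registers*. A *$\theta$-game* is given by $M,\ell\ge1$ and a state $\mathbf u^0\in[0,M]^d$. In round $t=1,\dots,\ell$, Challenger names $y_t\in[0,M]$, with $y_1=0$. Prover must answer with a state $\mathbf u^t\in[0,M]^d$ satisfying $\theta(\mathbf u^{t-1},y_t,\mathbf u^t)$. Prover wins if she answers in all rounds.

**Theorem 1.** *For every $k\ge2$ there are a program $\theta$ and a polynomial-time reduction with the following property. It maps a 3-CNF with $n$ clauses to a $\theta$-game with at most $\log_k\log_2 n+O(1)$ rounds, which Prover wins iff the 3-CNF is satisfiable.*

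**Remark 1.** The proof has two parts. First, $t+3$ rounds suffice to verify products in which one factor has $k^t$ bits. Second, a 3-CNF can be stored in three integers and read by dividing them by numbers with $O(\log n)$ bits.

**Lemma 1.** *Fix $k\ge2$ and a linear formula $\chi(\mathbf I,X,Y,\mathbf a,\mathbf b,\mathbf c)$, where $\mathbf a,\mathbf b,\mathbf c$ have three coordinates each. There is a program with the following property. Let $t\ge 0$ and $M\ge t+k+3$, and let $\mathbf I$ have entries in $[0,M]$. Start from the state that stores $t$ and $\mathbf I$ and is zero elsewhere. Then Prover wins the game with $t+3$ rounds iff*
$$\exists X\,\forall Y\,\exists\mathbf a,\mathbf b,\mathbf c:\quad\chi\wedge\bigwedge_{i=1}^3\bigl(c_i=a_ib_i\ \wedge\ a_i<2^{k^t}\bigr),$$
*where all variables range over $[0,M]$.*

*Proof.* A *step* between two vectors $(\mathbf a,\mathbf b,\mathbf c)\in[0,M]^9$ keeps $\mathbf b$ and replaces each pair $(a_i,c_i)$, independently, by $(2a_i,2c_i)$ or by $(2a_i+1,2c_i+b_i)$. Being a step is a linear formula. The vectors of $[0,M]^9$ reachable from $(\mathbf 0,\mathbf b,\mathbf 0)$ in exactly $s$ steps are those $(\mathbf a,\mathbf b,\mathbf c)$ with $c_i=a_ib_i$ and $a_i<2^s$.

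The registers hold a round counter, $t$, $\mathbf I$, $X$, and vectors $\mathbf w_0,\dots,\mathbf w_k\in[0,M]^9$. The program increments the counter, preserves $t$ and $\mathbf I$, and enforces the following.

- In round 1, Prover chooses $X$.
- In round 2, the challenge is $Y$. Prover chooses $\mathbf w_0,\dots,\mathbf w_k$ such that $\mathbf w_0=(\mathbf 0,\mathbf b,\mathbf 0)$, $\mathbf w_k=(\mathbf a,\mathbf b,\mathbf c)$, and $\chi$ holds.
- In each of the next $t$ rounds, the challenge $y$ selects $i=\min(y,k-1)$. Prover chooses new vectors with $\mathbf w'_0=\mathbf w_i$ and $\mathbf w'_k=\mathbf w_{i+1}$.
- In the last round, Prover can answer iff $(\mathbf w_0,\mathbf w_k)$ is a step.

Suppose that $j$ selecting rounds remain. By induction on $j$, Prover has a winning choice of $\mathbf w_1,\dots,\mathbf w_{k-1}$ iff $\mathbf w_k$ is reachable from $\mathbf w_0$ in exactly $k^j$ steps. The case $j=t$ proves the lemma. ∎

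*Proof of Theorem 1.* Assign the first primes to the variables, and let $X\bmod\pi$ be the truth value of the variable with prime $\pi$. Forbid the residues $2,\dots,\pi-1$ modulo $\pi$. For each non-tautological clause, forbid its falsifying residue modulo the product of its primes. This gives $n^{O(1)}$ pairs $(f_j,g_j)$ with $0\le g_j<f_j\le n^{O(1)}$. The 3-CNF is satisfiable iff some $X$ has $X\bmod f_j\ne g_j$ for all $j$. In that case $X$ can be chosen below the product $\Pi$ of the primes.

Choose $D=n^{O(1)}$ such that $D\ge2\max_jf_j\ge 4$ and the interval $(D/2,D]$ contains a separate prime $q_j$ for each $j$. Let $Q=\prod_jq_j$. The divisors of $Q$ in $[2,D]$ are exactly the $q_j$. Compute $F,G\in[0,Q-1]$ with $F\equiv f_j$ and $G\equiv g_j\pmod{q_j}$ for all $j$.

Let $\mathrm{Div}_i(A,Z)$ abbreviate $a_i=Z\wedge0\le A-c_i<Z$. Together with $c_i=a_ib_i$, it forces $A-c_i=A\bmod Z$. Let $\mathbf I=(D,Q,F,G)$, and let $\chi$ be the disjunction of

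- $Y\notin[2,D]$;
- $\mathrm{Div}_1(Q,Y)\wedge c_1\ne Q$;
- $\mathrm{Div}_1(F,Y)\wedge\mathrm{Div}_2(G,Y)\wedge\mathrm{Div}_3(X,F-c_1)\wedge X-c_3\ne G-c_2$.

Take the least $t$ with $2^{k^t}>D$, and let $M=Q+\Pi+D+t+k+3$. If $Y$ is none of the $q_j$, one of the first two disjuncts can be satisfied. If $Y=q_j$, only the third is possible, and it can be satisfied iff $X\bmod f_j\ne g_j$. Lemma 1 completes the proof. ∎

## 3 Campaigns with Round-Dependent Budgets

### 3.1 Elections, Swaps, and Societies

**Elections.** There are $m$ candidates, including a designated candidate $p$, and each voter ranks them all. The *gap* of a candidate $c\ne p$ in a vote $v$ is $g_c(v)=\mathrm{rank}(c,v)-\mathrm{rank}(p,v)$, which is positive iff $v$ prefers $p$ to $c$. The *margin* $\mu_c=\sum_vg_c(v)$ is the Borda score of $p$ minus that of $c$. Thus $p$ is the unique Borda winner iff all margins are positive.

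**Swaps and Societies.** A *swap* exchanges two adjacent candidates in one vote. A *society* $\mathbf s\in\mathbb N^{m!}$ lists the number of voters with each ranking.

### 3.2 The Problem and the Simulation

An instance of $\textsf{Campaign}(m)$ consists of a society $\mathbf s$ and budgets $B_1,\dots,B_{2\ell}$, all in binary. Its length is $N$. Move $i$ consists of at most $B_i$ swaps. *Our briber* makes the odd moves and *the other briber* makes the even ones. The question is whether our briber can ensure that $p$ is the unique Borda winner after move $2\ell$. This is the basic model of [10] with the individual budgets of its Section 5.1.

An instance is *steady* if $B_i=B+i$ for some $B$ and all $i<2\ell$. It is then described by $(\mathbf s,B,\rho,\ell)$, where $\rho=B_{2\ell}$.

**Theorem 2.** *For every program $\theta$ there are a number $m$ and a polynomial-time algorithm with the following property. It maps a $\theta$-game $(M,\mathbf u^0,\ell)$, written in binary, to a steady instance $(\mathbf s,B,\rho,\ell)$ of $\textsf{Campaign}(m)$ with the same $\ell$. Our briber wins this instance iff Prover wins the game.*

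**Remark 2.** The budgets have to vary. If all are equal, each briber can revert the other's move, and the outcome is that of a single round. The proof shows that one extra swap per move is enough to drive a computation forward. It passes through an intermediate game of adding and removing items, and Theorem 2 follows by composing Lemmas 2 and 3.

## 4 Register Games via Packing Games

**Definition 2 (Packing game).** A *scheme* is a finite set $E$ of *items* together with sets $S'_i\subseteq S_i\subseteq E$ for $i\in[1,q]$. A *position* is a multiset $\mathbf x\in\mathbb N^E$. We write $x(S)=\sum_{e\in S}x_e$ and call $x(E)$ the *size* of $\mathbf x$.

A *packing game* over the scheme is given by integers $\gamma'_i,\gamma_i$, numbers $B,\ell\ge1$, and a starting position $\mathbf x^0$ of size at least $\ell$. A position is *valid* if it satisfies each *rule*
$$x(S'_i)\le\gamma'_i\quad\text{or}\quad x(S_i)\le\gamma_i .$$
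There are $2\ell-1$ moves. In move $i$, Adder adds exactly $B+i$ items if $i$ is odd, and Remover removes exactly $B+i$ items if $i$ is even. Adder wins if the position is valid after each of her moves.

Removing items preserves validity. The nesting $S'_i\subseteq S_i$ is what will let us express a rule by one Borda candidate.

**Lemma 2.** *For every program $\theta$ there are a scheme and a polynomial-time algorithm that maps each $\theta$-game to a packing game over this scheme with the same $\ell$, such that Adder wins iff Prover wins.*

### 4.1 Formulating the Rules

**A Normal Form.** Let $H=M+\ell+1$. From now on registers range over $[0,H]$, and primes mark their new values. We add a clock register $T$ and a register $Y$ that records the challenge. Write the condition
$$\mathbf u'\in[0,M]^d\ \wedge\ \theta(\mathbf u,\min(Y',M),\mathbf u')$$
as $\theta_1\vee\dots\vee\theta_K$, where each $\theta_k$ is a conjunction of inequalities and $M$ occurs only in right-hand sides.

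We may assume that all coefficients lie in $\{-1,0,1\}$. Indeed, a multiple of a variable can be replaced by a sum of copies of it. The copies are stored in the new values of auxiliary registers, and each is tied to the variable by two inequalities. Let $d^*$ be the resulting number of registers. Finally, let $\theta_0$ be the inequality $T'\le1$, which is used only in the starting position.

**Items.** There are four *banks*, indexed by $j\in\mathbb Z_4$. Bank $j$ consists of

- a set $R_j$ with two items $r_j,\bar r_j$ for each register $r$;
- a set $F_j$ of *flags* $f_{j,0},\dots,f_{j,K}$;
- two *challenge items* $y_j,\bar y_j$.

Outside the banks there are two *fillers* $\lambda,\lambda'$ and four *exits* $e_j$. We use the name of an item also for its multiplicity. Let $K_j=R_j\cup F_j$ and $\kappa=d^*H+1$.

The *translation* of $\theta_k$ at $j$ reads old registers from bank $j-1$ and new registers from bank $j$. A term $+r$ becomes the corresponding item $r$, and a term $-r$ becomes $\bar r-H$. Each inequality then has the form $x(S)\le\gamma$.

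**Rules.** For all $j\in\mathbb Z_4$, all registers $r$ and all $k\in[0,K]$, we impose the following.

- **(R1)** $r_j+\bar r_j\le H$, $\ x(F_j)\le1$, $\ y_j\le H$, and $\bar y_j\le H$.
- **(R2)** $\sum_ix(R_i)\le2d^*H$ and $\sum_ix(F_i)\le2$.
- **(R3)** $\lambda+\bar T_j\le H$ and $\lambda'+\bar T_j\le H$.
- **(R4)** If $f_{j,k}\ge1$, then
  - (a) bank $j+2$ is empty;
  - (b) $T_j+\bar T_{j-1}\le H+1$ and $\bar T_j+T_{j-1}\le H-1$;
  - (c) $y_{j-1}+\bar Y_j\le H$ and $\bar y_{j-1}+T_{j-1}+Y_j\le H$;
  - (d) the translation of $\theta_k$ at $j$ holds.
- **(R5)** If $x(K_j)\ge\kappa$, then $x(K_j)+\sum_{i\ne j}e_i\le\kappa$.
- **(R6)** If $y_j+\bar y_j+T_j\ge H$, then $T_j+\bar T_j+\sum_i(y_i+\bar y_i)+\lambda+e_j\le4H$.

These fit Definition 2. For (R1)–(R3), take $S'=\emptyset$ and $\gamma'=-1$. Given (R1), the condition "if $f\ge1$ then $x(S)\le\gamma$" in (R4) is the rule "$f\le0$ or $f+x(S)\le\gamma+1$". Rules (R5) and (R6) are nested as they stand. The sets depend only on $\theta$.

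In a valid position, call bank $j$ *full* if $x(K_j)=\kappa$. By (R1), it then has exactly one flag, and $r_j+\bar r_j=H$ for every $r$. We say that it *stores* the values $r_j$.

A valid position is *lean at time $t$* if, for $j=t\bmod4$, bank $j$ is full, $T_j=t$, $y_j+\bar y_j=H-t$, and there are no items outside bank $j$. It *represents* the state stored in bank $j$ together with the challenge $\min(y_j,M)$.

The starting position is lean at time 1. It stores $\mathbf u^0$, the clock value 1, and zero in the other registers. Its flag is $f_{1,0}$, and $y_1=0$. It satisfies all the rules.

We set $B=\kappa+2H+1$. Then the size is $\kappa+H-t$ before Adder's $t$-th move and $2\kappa+3H+t$ after it.

### 4.2 Finding the Possible Moves

*Proof of Lemma 2.* We show that one round of the packing game is one round of the register game, unless Remover makes a losing move.

**Adder's Move.** Consider a lean position at time $t$ that represents $(\mathbf u,y)$, and let $j=t\bmod4$. Suppose that Adder reaches a valid position. By (R5), $e_i=0$ for $i\ne j$. By (R2), (R6) and (R3),
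$$\sum_ix(R_i)\le2d^*H,\qquad\sum_ix(F_i)\le2,\qquad\sum_i(y_i+\bar y_i)+\lambda+e_j\le3H,\qquad\lambda'\le t.\tag{1}$$
These bounds sum to the required size $2\kappa+3H+t$, so all four are tight. In particular there is a second flag. By (R1) and (R4a), it lies in bank $j-1$ or $j+1$. The other two banks are empty by (R4a), so the bank with the second flag is full.

Suppose that this bank is $j-1$. Then (R4b) for the flag of bank $j$ gives $T_{j-1}\le t-1$, and (R3) gives $\lambda'\le t-1$. This contradicts tightness, so the bank is $j+1$.

Now (R5) gives $e_j=0$, and (R4b) gives $T_{j+1}=t+1$. By (R4c),
$$y_j\le Y_{j+1}\le H-t-\bar y_j .$$
Hence no challenge items were added to bank $j$, and $Y_{j+1}=y_j$. The third bound in (1) is tight and $\lambda\le t$, so $y_{j+1}=\bar y_{j+1}=H$ and $\lambda=t$. Since $t+1\ge2$, the new flag is not $f_{j+1,0}$. By (R4d), the state $\mathbf u'$ stored in bank $j+1$ is a legal answer to $(\mathbf u,y)$.

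Conversely, let $\mathbf u'$ be a legal answer. Store it in bank $j+1$ with $T_{j+1}=t+1$, $Y_{j+1}=y_j$, the correct copies, and the flag of a true disjunct. Put $y_{j+1}=\bar y_{j+1}=H$ and $\lambda=\lambda'=t$. This position has the required size. Rules (R1)–(R3) and (R5) hold, and so does (R4) for the new flag. Rule (R4) for the old flag involves no added item. Rule (R6) holds with equality for banks $j$ and $j+1$, and its premise fails for the two empty banks. So the position is valid.

**Remover's Move.** Let $t<\ell$. From a position as just described, Remover must reach size $\kappa+H-t-1$. This is less than $2\kappa$, so at most one bank stays full.

Suppose first that some bank $i$ stays full and has $y_i+\bar y_i+T_i\ge H$. Then bank $i$ alone holds at least $\kappa+H-T_i$ items. This forces $i=j+1$ and equality, so the position is lean at time $t+1$ and stores $\mathbf u'$. Every challenge in $[0,M]$ can be represented in this way, because $H-t-1\ge M$.

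Otherwise, let $i$ be the full bank if there is one, and the empty bank $j+2$ if not. The exit $e_i$ occurs only in (R5) for the other banks and in (R6) for bank $i$. All these premises are false, and they stay false when items are removed or copies of $e_i$ are added. So Adder wins by adding only $e_i$ from now on.

Thus a winning strategy of Prover gives one of Adder, and a winning strategy of Challenger gives one of Remover. ∎

## 5 Packing Games via Borda Campaigns

**Lemma 3.** *For every scheme with $q\ge1$ rules there is a polynomial-time algorithm that maps each packing game over it to a steady instance of $\textsf{Campaign}(4q+7)$ with the same $B$ and $\ell$, such that our briber wins iff Adder wins.*

Each rule becomes a candidate. The other briber's last move tests, for each such candidate, a disjunction of two linear conditions. Two further candidates punish any swap that does not add or remove an item.

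### 5.1 The Last Move

Gaps lie on the path $\dots,-2,-1,1,2,\dots$. By *step $g$* we mean the edge of this path with upper end $g$, so step 1 joins $-1$ and $1$. A swap moves each gap by at most one step. A swap that does not involve $p$ raises one gap and lowers another. Hence a swap that raises two gaps moves $p$ up, and a swap that lowers two gaps moves $p$ down.

For $J\ge1$, define
$$\psi_J(g)=\begin{cases}Jg-(J-g)&\text{if }1\le g\le J,\\ Jg&\text{otherwise,}\end{cases}\qquad\qquad\Psi_{c,J}=\sum_v\psi_J(g_c(v)).$$
The function $\psi_J$ grows by $J+1$ along steps $1,\dots,J$ and by $J$ along all other steps.

Let $V_{c,J}$ be the number of voters with $1\le g_c\le J$, and let $W_{c,J}$ be the sum of their gaps. Both are zero for $J=0$. Then
$$\Psi_{c,J}=J(\mu_c-V_{c,J})+W_{c,J}=J(\mu_c-V_{c,J-1})+W_{c,J-1}.\tag{2}$$

**Lemma 4.** *(a) If $\Psi_{c,J}>(J+1)\rho$, then $\mu_c>0$ after any sequence of at most $\rho$ swaps.*

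*(b) If $\Psi_{c,J}\le(J+1)\rho$ and $W_{c,J-1}\le\rho\le W_{c,J}$, then some $\rho$ swaps make $\mu_c\le0$.*

*Proof.* (a) The value $\Psi_{c,J}$ stays positive, and $\Psi_{c,J}\le J\mu_c$ always holds.

(b) Move $p$ just below $c$ in all votes with $1\le g_c<J$, which costs $W_{c,J-1}$. Spend the remaining swaps in the same way on votes with gap $J$, one vote after another. There are enough such votes because $\rho\le W_{c,J}$. Each swap lowers the margin by one, and by one more when $p$ passes $c$. By (2), the final margin is
$$\mu_c-\rho-V_{c,J-1}-\Bigl\lfloor\frac{\rho-W_{c,J-1}}J\Bigr\rfloor=\Bigl\lceil\frac{\Psi_{c,J}-(J+1)\rho}J\Bigr\rceil\le0.\qquad∎$$

We view each move as spending its budget one unit at a time, on a swap or on nothing. Let $\Delta$ be the total remaining budget of our briber minus that of the other briber, counting all future moves. Define the *slack*
$$\sigma_{c,J}=\Psi_{c,J}+(J+1)\Delta-1.$$
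It has three properties.

- **(S1)** A unit spent by our briber never raises $\sigma_{c,J}$. It preserves $\sigma_{c,J}$ iff it moves a gap of $c$ up along one of the steps $1,\dots,J$. Moving it up along another step lowers $\sigma_{c,J}$ by exactly one.
- **(S2)** A unit spent by the other briber never lowers $\sigma_{c,J}$. It preserves $\sigma_{c,J}$ iff it moves a gap of $c$ down along one of the steps $1,\dots,J$. Moving it down along another step raises $\sigma_{c,J}$ by exactly one.
- **(S3)** Just before the last move, $\sigma_{c,J}\ge0$ iff $\Psi_{c,J}>(J+1)\rho$.

### 5.2 The Election

**Candidates.** Let $\Lambda=3q+3$. Besides $p$, there are two *guards* $z,z'$, candidates $c_1,\dots,c_q$, and $\Lambda+1$ *dummies*, for a total of $4q+7$. The guards and the $c_i$ are called *active*. Put
$$J_z=1,\qquad J_{z'}=2,\qquad J_{c_i}=3i+1.$$
For an active candidate $c$, we call $\sigma_{c,J_c}$ its *first slack* and $\sigma_{c,J_c+1}$ its *second slack*.

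**Main Voters.** Each main voter is either *on* or *off*. When on, the voter ranks $p$ first, gives the active candidates the gaps below, and fills the other positions with dummies. When off, the top two candidates are exchanged. Brackets denote indicators.

| Kind | $(g_z,g_{z'})$ when on | $(g_z,g_{z'})$ when off | $g_{c_i}$ when on |
|---|---|---|---|
| item $e$ | $(1,2)$ | $(-1,1)$ | $J_{c_i}+[e\in S_i]+[e\in S'_i]$ |
| escape for $z$ | $(2,1)$ | $(1,-1)$ | $J_{c_i}$ |
| escape for $z'$ | $(1,3)$ | $(-1,2)$ | $J_{c_i}$ |

Let $U=\sum_{i<2\ell}(B+i)$. For each item $e$, create $x^0_e$ voters that are on and $U$ that are off. For each guard, create $U$ escape voters that are off. Let $n_0$ be the number of main voters.

**Padding Voters.** We choose $\rho$ and add voters so that the following conditions hold.

- **(P1)** Initially, $c_i$ has first slack $\gamma_i-x^0(S_i)$ and second slack $\gamma'_i-x^0(S'_i)$. Each guard has first slack $0$ and second slack $-1$.
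- **(P2)** In each padding vote, at most one active candidate has a gap in $[-\Lambda,\Lambda]$.
- **(P3)** For each active $c$, at least $U$ padding voters have $g_c=J_c$.
- **(P4)** After any sequence of at most $U$ swaps, $W_{c,J_c-1}\le\rho\le W_{c,J_c+1}$ for each active $c$.
- **(P5)** Every dummy has initial margin greater than $2(U+\rho)$.

Initially $\Delta=B+\ell-\rho$. So for an active $c$ and $J=J_c$, condition (P1) asks for
$$\Psi_{c,J}=(J+1)\rho+\alpha_c,\qquad\Psi_{c,J+1}=(J+2)\rho+\alpha'_c,$$
where the integers $\alpha_c,\alpha'_c$ do not depend on $\rho$. Put $\delta_c=(J+1)\alpha_c-J\alpha'_c$. By (2), the two equations are equivalent to
$$W_{c,J}=\rho+\delta_c,\qquad\mu_c=V_{c,J}+\rho+\alpha'_c-\alpha_c.\tag{3}$$
Set $\rho=\Lambda(n_0+U+1)+\sum_c|\delta_c|$. We add the padding in three stages.

*First*, we fix $W_{c,J}$ for each active $c$. We use votes that rank $p$ first and give all other active candidates gaps above $\Lambda$. The main voters contribute at most $\Lambda n_0$ to $W_{c,J}$, so the missing amount can be written as $aJ+b$ with $a\ge U$ and $0\le b<J$. Add $a$ voters with $g_c=J$, then $b$ voters with $g_c=1$, and $\rho$ voters with $g_c=J+1$.

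This gives (P3) and the first equation of (3). It also gives $W_{c,J-1}\le\Lambda(n_0+1)$ and $W_{c,J+1}\ge2\rho$. A swap changes each of these two numbers by at most $\Lambda$, so (P4) follows.

The remaining padding votes give no active candidate a gap in $[-\Lambda,\Lambda]$. They therefore leave the numbers $V$ and $W$ used above unchanged.

*Second*, we fix the active margins. Let $v$ rank $p$, then $\Lambda$ dummies, then $c$, the last dummy, and the other active candidates. Let $v'$ arise from $v$ by exchanging $c$ and the last dummy. Reversing a vote negates all its gaps. So adding $v'$ and the reverse of $v$ raises $\mu_c$ by one, and adding $v$ and the reverse of $v'$ lowers it by one. Neither pair affects another active margin. Suitable numbers of these pairs give the second equation of (3).

*Third*, we raise the margin of each dummy $d$. Let $L$ list the active candidates, then the other $\Lambda$ dummies, then $p$. The two votes $(L,d)$ and $(\text{reverse of }L,\,d)$ together raise $\mu_d$ and change no other margin. Adding $\max\{0,\,2(U+\rho)+1-\mu_d\}$ such pairs gives (P5).

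All multiplicities can be computed in polynomial time, also when $\ell$ is in binary.

### 5.3 Finding Winning Strategies

*Proof of Lemma 3.* Call a unit of budget before the last move *regular* if our briber spends it on switching an item voter on, or the other briber spends it on switching an item voter off.

While all units are regular, the item voters that are on form a position $\mathbf x$, and the campaign is a play of the packing game. By (P1), (S1), (S2) and the table, the slacks of $c_i$ are then $\gamma_i-x(S_i)$ and $\gamma'_i-x(S'_i)$, and the slacks of each guard stay at $0$ and $-1$. Thus $\mathbf x$ satisfies rule $i$ iff one of the two slacks of $c_i$ is nonnegative.

Consider the first irregular unit, if there is one.

*If it is our briber's, then both slacks of some guard are negative afterwards.* The second slacks cannot rise, so it suffices to show that a first slack drops. A unit that preserves the first slacks of both guards moves $p$ up and ends with $g_z=1$ and $g_{z'}\in\{1,2\}$. It therefore takes $(g_z,g_{z'})$ from $(-1,1)$ to $(1,2)$. By the table and (P2), it switches an item voter on, so it is regular.

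*If it is the other briber's, then the second slack of some guard is nonnegative afterwards.* A unit that preserves the second slacks of both guards moves $p$ down in a vote with $g_z\in\{1,2\}$ and $g_{z'}\in\{1,2,3\}$. All escape voters are still off. By the table and (P2), it switches an item voter off, so it is regular.

**Suppose that Adder wins.** Our briber follows her strategy for as long as the other briber's units are regular. If they always are, every active candidate has a nonnegative slack just before the last move.

Otherwise, after the first irregular unit, some guard has a nonnegative second slack. By (S2), the other guard has a nonnegative first slack, and each $c_i$ has a nonnegative slack. From then on, our briber spends every unit on switching on an untouched escape voter for the former guard. One is always available, because only $U$ units precede the last move. By the table, these swaps preserve all the slacks just named, and the other briber cannot lower them.

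In both cases, (S3) and Lemma 4(a) show that $p$ ends ahead of every active candidate. A swap changes a margin by at most two, so $p$ also ends ahead of every dummy, by (P5).

**Suppose that Remover wins.** The other briber follows his strategy until our briber spends an irregular unit or ends a move in an invalid position. One of these must happen, and then both slacks of some active candidate $c$ are negative.

Until the last move, the other briber now spends every unit on moving $p$ down in an untouched vote with $g_c=J_c$. Such a vote exists by (P3). This preserves both slacks of $c$, and our briber cannot raise them. Just before the last move, (P4) gives $W_{c,J-1}\le\rho\le W_{c,J}$ for some $J\in\{J_c,J_c+1\}$. By (S3) and Lemma 4(b), the last move can make $\mu_c\le0$. ∎

This completes the proof of Theorem 2.

## 6 The Cost of Additional Rounds

### 6.1 The Optimal Running Time

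**Theorem 3.** *(a) For every $m$ there is a $C$ such that $\textsf{Campaign}(m)$ can be solved in time $\exp_3(C\ell)\cdot\mathrm{poly}(N)$.*

*(b) For every $C>0$ there is an $m$ such that $\textsf{Campaign}(m)$ cannot be solved in time $\exp_3(C\ell)\cdot\mathrm{poly}(N)$, even on steady instances, unless 3-SAT can be solved in time $2^{n^{o(1)}}$, contradicting ETH. For this $m$, the problem is NP-hard on steady instances with $O(\log\log N)$ rounds.*

*Proof.* (b) Choose $k\ge\max(2,2^{2C})$ and compose Theorems 1 and 2. A 3-CNF with $n$ clauses becomes a steady instance with $n\le N\le n^{O(1)}$ and $\ell\le\log_k\log_2n+O(1)$. This proves NP-hardness. Moreover $2^{C\ell}=O(\sqrt{\log n})$, so
$$\exp_3(C\ell)\cdot\mathrm{poly}(N)\le2^{2^{O(\sqrt{\log n})}}=2^{n^{o(1)}}.$$

(a) We use the formulation of [10] and the analysis of Cooper [3] and Oppen [14]. Describe move $i$ by a matrix $\mathbf z_i$ that counts the voters passing from each ranking to each ranking. Its column sums form the next society. Let $\mathrm{Legal}_i$ say that $\mathbf z_i\ge\mathbf 0$, that its row sums form the current society, and that its swap cost is at most $B_i$. Our briber wins iff
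$$\exists\mathbf z_1\forall\mathbf z_2\cdots\forall\mathbf z_{2\ell}:\ \mathrm{Legal}_1\wedge\bigl(\mathrm{Legal}_2\to(\mathrm{Legal}_3\wedge\cdots(\mathrm{Legal}_{2\ell}\to p\text{ wins})\cdots)\bigr).\tag{4}$$
Treat $\mathbf s$ and the budgets as free variables. For fixed $m$, formula (4) has $O(\ell)$ variables and atoms, and bounded coefficients.

Consider $\exists x\,\varphi$, where $\varphi$ is a Boolean combination of $L$ inequalities and congruences. Let $Q$ be the least common multiple of the moduli. Suppose that the inequalities have $h$ distinct linear parts, with coefficients at most $\alpha$ and constants at most $\beta$ in absolute value.

Each inequality containing $x$ compares $x$ with a threshold $t/a$, where $a>0$ and $t$ is a term in the other variables. Add the threshold $0/1$. A solution farther than $Q$ from all thresholds can be shifted by $Q$ towards the nearest one without changing the truth of any atom. Hence $\exists x\,\varphi$ is equivalent to
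$$\bigvee_{t/a}\ \bigvee_{|i|\le aQ}\Bigl(t+i\equiv0\!\!\pmod a\ \wedge\ \varphi\bigl[x:=(t+i)/a\bigr]\Bigr).$$
Clear denominators, and reduce each congruence by its modulus. The new parameters satisfy
$$h'\le h(h+1),\quad\alpha'\le2\alpha^2,\quad Q'\le Q\alpha^h,\quad\beta'\le2\alpha\beta+\alpha^2Q,\quad L'\le(L+1)^2(2\alpha Q+1).$$
Universal quantifiers are handled by negation.

After $O(\ell)$ eliminations, $h$ and $\alpha$ are at most $2^{2^{O(\ell)}}$. The same bound follows for $\log Q$, and then for $\log\beta$ and $\log L$. So we can compute a quantifier-free equivalent of (4) in time $\exp_3(O(\ell))$ and evaluate it on the input. ∎

**Remark 3.** With the input substituted, (4) is a sentence with $O(\ell)$ atoms, connectives and quantifiers, and with bounded coefficients. So under ETH, the general Presburger algorithm of [10] also needs a triple-exponential dependence on the formula length, already for sentences that describe campaigns.

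### 6.2 Unconditional Bounds

View an instance with $\ell$ rounds as the vector $(\mathbf s,B_1,\dots,B_{2\ell})$. The next theorem repeatedly adds the same group of voters and the same amounts of money to an instance.

**Theorem 4.** *There is an $m$ such that for every $\ell\ge3$ there is a progression $\mathbf A_\ell+n\mathbf D_\ell$, $n\in\mathbb N$, of steady $\ell$-round instances of $\textsf{Campaign}(m)$ with the following property. Our briber wins the $n$-th instance iff $P_\ell$ divides $n$, where $P_\ell=\exp_3(\Omega(\ell))$ as $\ell\to\infty$.*

*Proof.* Apply Lemma 1 with $k=2$, $t=\ell-3$, $D=2^{2^t}-1$, $\mathbf I=(D,Z)$ and $M=Z\ge D+\ell+2$. Let $\chi$ be
$$Y\notin[1,D]\ \vee\ (a_1=Y\wedge c_1=Z).$$
Prover wins iff $Z$ is divisible by $L=\mathrm{lcm}(1,\dots,D)$, and $L=2^{\Omega(D)}$ by Chebyshev's bound. Now apply Theorem 2.

For fixed $\ell$, the constructions of Sections 4 and 5 compute every number from $Z$ by sums, multiples with integer factors independent of $Z$, and sign tests. The only other operation is one division with remainder by each $J_c\le\Lambda$, in the first padding stage. Hence, on all sufficiently large multiples $Z$ of $\Lambda!$, the instance is an affine function of $Z$.

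Take $Z=Z_0+n\cdot\Lambda!$, where $Z_0$ is a large multiple of $L\cdot\Lambda!$. The claim holds with $P_\ell=L/\gcd(L,\Lambda!)$, since $\Lambda$ does not depend on $\ell$. ∎

Along a progression, the truth value of every inequality is eventually constant. So in any quantifier-free description of the winning instances, the least common multiple of the moduli is a multiple of $P_\ell$. The triple-exponential growth of $Q$ in the proof of Theorem 3(a) is therefore unavoidable.

**Theorem 5.** *There is an $m$ such that $\textsf{Campaign}(m)$ is EXPTIME-complete on steady instances given as $(\mathbf s,B,\rho,\ell)$ in binary. In particular, this problem has no polynomial-time algorithm.*

*Proof.* There are at most exponentially many reachable societies and rounds, so backward induction takes exponential time.

For hardness, fix an alternating polynomial-space machine for an EXPTIME-complete language [1]. We may assume that it branches in two, starts in an existential state, and halts on every branch within exponentially many steps.

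Store a configuration in four registers: the state, the scanned symbol, and the two halves of the tape as numbers in a fixed base, with the least significant digits next to the head. Each transition is then a linear formula. The program asks Prover for a successor configuration. In a universal state, the successor is determined by whether $y=0$. An accepting configuration repeats itself, and a rejecting one allows no answer.

Choose $M$ large enough to hold all configurations and $\ell$ larger than the running time. Both have polynomially many bits. Prover wins iff the machine accepts, and Theorem 2 completes the reduction. The last claim follows from the time hierarchy theorem. ∎

## 7 Discussion and Outlook

With round-dependent budgets and a large enough fixed number of candidates, Borda campaigning needs, under ETH, as many exponentials in $\ell$ as general quantifier elimination uses. Three questions remain.

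**Few candidates.** Our number of candidates is a large constant, which we have not optimized. The lower bounds say nothing about three or four candidates, where a much faster algorithm may exist.

**The top exponent.** Under ETH, the best constant $C$ in Theorem 3(a) is unbounded as a function of $m$. We do not determine its rate of growth.

**The last budget.** The larger final budget is what lets the other briber test the rules. We do not know whether the lower bounds persist when $B_i=B+i$ holds for the last move as well.
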